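# The Approximation Threshold for Max-Min Eigenvalue Augmentation with Few Small Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

In *max-min eigenvalue augmentation*, at most $k$ of the $n\times n$ positive semidefinite matrices $A_1,\ldots,A_m$ are added to a matrix $M$ so as to raise its minimum eigenvalue. Lamperski, Yang, and Prokopyev analyze the regime $k<n$ by setting aside the directions in which $M$ is already large. We ask what those directions cost. If only $d$ eigenvalues of $M$ lie below the optimal value, is the problem as easy as a $d$-dimensional one?

It is not, and we determine the loss exactly. Let $\Delta$ be the optimal increase and let $W=\max_i\lambda_{\max}(A_i)$. We give a deterministic algorithm that respects the budget, runs in time $2^{\mathrm{poly}(d/\epsilon)}\mathrm{poly}(n,m)$, and achieves an increase of at least
$$\Big(\sqrt{\Delta+W/4}-\sqrt{W/4}\Big)^2-\epsilon\Delta .$$
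It needs no bound on the ranks and no lower bound on $\Delta$. At every fixed rational ratio $\Delta/W$, replacing $-\epsilon\Delta$ by $+\epsilon\Delta$ is $NP$-hard, even for rank-one matrices and $d=1$. For matrices of bounded rank, the algorithm is fixed-parameter tractable in $k$. Under the Exponential Time Hypothesis, no such algorithm does better.

## 1. Introduction

Write $S^n_+$ for the cone of $n\times n$ symmetric positive semidefinite (PSD) matrices. An instance of *max-min eigenvalue augmentation* consists of $M,A_1,\ldots,A_m\in S^n_+$ and a budget $k<m$, and asks for
$$\mathrm{OPT}:=\max_{z\in\{0,1\}^m}\Big\{\lambda_{\min}\Big(M+\sum_{i=1}^m z_iA_i\Big):\ \|z\|_0\le k\Big\}.\tag{1}$$
Special cases include Bayesian E-optimal design and the addition of edges to a graph to maximize its algebraic connectivity. Define the *increase* of $z$ and the *optimal increase* by
$$\mathrm{inc}(z):=\lambda_{\min}\Big(M+\sum_i z_iA_i\Big)-\lambda_{\min}(M),\qquad \Delta:=\mathrm{OPT}-\lambda_{\min}(M).$$
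Let $R:=\max_i\mathrm{tr}(A_i)$ and $W:=\max_i\lambda_{\max}(A_i)$, and assume that $W>0$.

**Few small eigenvalues.** Lamperski et al. (2025) prove that independently rounding the semidefinite relaxation of (1) attains $\mathrm{OPT}/4$ with constant probability when $k\ge2$ and $\Delta\ge2^{14}e^2R\ln k$. Their starting point is that a small budget can repair only a few directions, so $M$ must already be large in the others.

To quantify this, let $d(\tau)$ be the number of eigenvalues of $M$ smaller than $\lambda_{\min}(M)+\tau$, and let $Z^*$ be the sum of the matrices in an optimal solution. Then
$$d(\Delta)\le k\max_i\mathrm{rank}(A_i),\qquad d(\tau)\le\frac{\mathrm{tr}(Z^*)}{\Delta-\tau}\le\frac{kR}{\Delta-\tau}\quad(\tau<\Delta).\tag{2}$$
Indeed, $Z^*$ is positive definite on the span of the eigenvectors counted by $d(\Delta)$, and $u^\top Z^*u\ge\Delta-\tau$ for each unit eigenvector $u$ counted by $d(\tau)$. The ratio $\mathrm{tr}(Z^*)/(\Delta-\tau)$ is an *intrinsic dimension* in the sense of Lamperski et al.

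In constant dimension, E-optimal design has a polynomial-time approximation scheme (Brown et al., 2024). This suggests the following question.

> *If only a bounded number of eigenvalues of $M$ have to be raised, how much of the optimal increase can be found efficiently?*

**The threshold.** An example shows why the other directions matter. Let $M=0\oplus\mu I$, where the zero block is $1\times1$, and let $0<\tau\le\mu$. Add $k$ matrices $v_iv_i^\top$, where $v_i=(\sqrt{\tau/k},\,b_i)$ and $\|b_i\|^2=W$. For large $k$, these matrices have norm close to $W$.

If the $b_i$ sum to zero, the increase is $\tau$. If they are orthogonal, it is only
$$\phi(\tau,\mu,W):=\lambda_{\min}\begin{pmatrix}\tau&\sqrt{\tau W}\\ \sqrt{\tau W}&\mu+W\end{pmatrix}.\tag{3}$$
The worst case is $\mu=\tau$, for which we write
$$\phi(\tau,W):=\phi(\tau,\tau,W)=\Big(\sqrt{\tau+W/4}-\sqrt{W/4}\Big)^2.$$
We prove that $\phi(\Delta,W)$ is the answer. Informally, an algorithm can always do as well as if the $b_i$ were orthogonal, but it is hard to make them cancel.

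**Earlier work.** Rounding methods for E-optimal design (Allen-Zhu et al., 2021; Lau et al., 2025) require $k\ge n$. The scheme of Brown et al. (2024) allows matroid constraints, but takes time $m^{O(n\log n/\epsilon^2)}$. The Kadison–Singer algorithm of Jadbabaie et al. (2026) rounds PSD matrices of any rank in polynomial time. Its error bound is at least $\|\sum_i\mathrm{tr}(A_i)A_i\|^{1/2}\ge W$, so it guarantees no increase when $\Delta\le W$.

For algebraic connectivity, Kolla et al. (2010) use $O(k)$ edges and obtain a value that is quadratic in OPT. Yalamanchili & Bhaskara (2026) improve this to a constant factor when every non-edge may be added.

Our results add to this literature in two ways. *First*, we obtain a constant factor at every fixed ratio $\Delta/W$, with arbitrary augmentation matrices and the exact budget. The factor involves neither $R$, $k$, nor $n$. The price is a running time that is exponential in a polynomial of the number of small eigenvalues; some superpolynomial dependence is necessary (Remark 4.3). *Second*, we prove that the factor is optimal. To our knowledge, neither side of this threshold was known.

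### 1.1. Summary of approach, contributions, and organization

**Approach.** We certify a lower bound on the minimum eigenvalue by attaching to each selected matrix an $n\times d$ *flow* and a $d\times d$ *energy*. On the small eigenspace of $M$, the flows must add up to a prescribed matrix. Any flow left over in the other directions costs additional energy. Such variables are familiar from conic formulations of optimal design (Sagnol & Harman, 2015).

In an optimal certificate, only a bounded number of indices carry substantial energy. Brown et al. (2024) make a similar split and enumerate the heavy indices, which would put $d$ in the exponent of $m$. We instead maintain estimates of the heavy flows. We then look for substitutes that differ from the estimates in mutually orthogonal directions. If no substitute exists, we have found a low-dimensional subspace in which an estimate is wrong, and we branch on how to correct it. The light indices are handled by a semidefinite program followed by deterministic rounding. The two steps lose the same factor on disjoint parts of the energy, so their losses do not compound.

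Several ingredients are classical. The search uses color-coding (Alon et al., 1995), the perceptron potential (Novikoff, 1962), and branching in the style of core-set algorithms (Bădoiu et al., 2002). The rounding is an iterated rounding (Beck & Fiala, 1981) that aims for the variance in Maurey's sampling argument (Pisier, 1981). It uses the observation that a few linear constraints barely inflate this variance (Bansal, 2019), together with the potential of Blackwell (1956). Encoding consistent labelings as cancellations, as our reduction does, goes back to Arora et al. (1997); see Foster et al. (2015) for related hardness of sparse regression.

**Contributions and organization.** Section 2 collects preliminaries. Section 3 presents the selection theorem behind the algorithm (Theorem 3.1). Section 4 derives the approximation guarantee (Theorem 4.1 and Corollary 4.2), and Section 5 gives the matching hardness result (Theorem 5.1). Appendix A contains the proofs.

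## 2. Background and preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $X_+$ for the positive part of a symmetric matrix. As is customary, we treat spectral decompositions and semidefinite programs as exactly solvable in polynomial time, and we do not track numerical precision. We often use the implication
$$\|Y-Y'\|\le\eta\ \Longrightarrow\ Y^\top Y\preceq Y'^\top Y'+(2\|Y'\|\eta+\eta^2)I.\tag{4}$$

### 2.1. The threshold function

Definition (3) makes sense for all $\tau,\mu,W>0$, and $\phi$ is homogeneous of degree one. The characteristic equation shows that $\rho=\phi(\tau,\mu,W)$ satisfies
$$0<\rho<\min\{\tau,\mu\},\qquad(\tau-\rho)(\mu-\rho)=W\rho.\tag{5}$$
In particular, $\rho\le\tau\mu/W$. When $\mu=\tau$, equation (5) reads $\tau=\rho+\sqrt{W\rho}$. Hence $\phi(\tau,W)$ is increasing and 1-Lipschitz in $\tau$, and
$$\tau-\sqrt{W\tau}\le\phi(\tau,W)\le\tau^2/W.$$

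### 2.2. Admissible pairs

A *pair* $(F,E)$ consists of a flow $F\in\mathbb R^{n\times d}$ and a symmetric energy $E\in\mathbb R^{d\times d}$. It is *admissible* for $B\in S^n_+$ if
$$\begin{pmatrix}B&F\\F^\top&E\end{pmatrix}\succeq0.$$
A sum of admissible pairs is admissible for the sum of the corresponding matrices.

**Lemma 2.1.** *Let $(F,E)$ be admissible for $B$.*

*(a) For all $v\in\mathbb R^n$ and $c\in\mathbb R^d$, we have $v^\top Bv\ge2v^\top Fc-c^\top Ec$.*

*(b) If $\Pi$ is an orthogonal projector and $\Pi B\Pi\preceq\kappa I$ with $\kappa>0$, then $F^\top\Pi F\preceq\kappa E$.*

*Proof.* For (a), test the block matrix on $(v,-c)$. For (b), take $v=\Pi Fc/\kappa$ in (a). □

### 2.3. Results from complexity theory

**Theorem 2.2** (Naor & Naor, 1993). *Let $Q$ be a power of two, $t\ge1$, and $\beta>0$. In time $\mathrm{poly}(m,Q^t,1/\beta)$ one can construct a list of maps $[m]\to[Q]$ such that the restriction of a uniformly random member to any set of at most $t$ points is within total variation distance $\beta$ of uniform.*

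A *2-CSP* is a list of constraints, each on two variables, over a finite alphabet that is part of the input. We abbreviate the Exponential Time Hypothesis as ETH.

**Theorem 2.3** ((a) Arora & Safra, 1998; Arora et al., 1998. (b) Guruswami et al., 2024). *There is an $\epsilon_0>0$ such that the problem of distinguishing satisfiable 2-CSPs from those in which every assignment violates at least an $\epsilon_0$ fraction of the constraints*

*(a) is $NP$-hard;*

*(b) has, under ETH, no algorithm with running time $f(p)\cdot\mathrm{poly}(\text{input size})$, where $p$ is the number of variables and constraints and $f$ is any computable function.*

A *projection game* is a bipartite graph with a label set at each vertex and maps $\pi_{e,j},\pi_{e,l}$ for each edge $e=\{j,l\}$. The map at the right endpoint is the identity. Labels $\sigma_j,\sigma_l$ satisfy $e$ if $\pi_{e,j}(\sigma_j)=\pi_{e,l}(\sigma_l)$. The *value* of the game is the largest fraction of edges, or of edge weight, that one labeling satisfies.

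**Theorem 2.4** (Rao, 2011). *There is an absolute constant $c>0$ such that, if a projection game has value at most $1-\epsilon$, then its $t$-fold parallel repetition has value at most $(1-\epsilon/2)^{c\epsilon t}$.*

## 3. Selection theorem

Throughout this section, $P$ is an orthogonal projector of rank $d\ge1$ on $\mathbb R^n$, $P^\perp:=I-P$, and $D\in\mathbb R^{n\times d}$ satisfies $\|D\|\le1$. We are given $B_1,\ldots,B_m\in S^n_+$ and numbers $K\ge1$ and $0<\kappa\le K$ such that
$$B_i\preceq KI,\qquad P^\perp B_iP^\perp\preceq\kappa I\qquad(i\in[m]).$$
For pairs $(F_i,E_i)$ admissible for $B_i$, and for $x\in[0,1]^m$, define
$$Y(x):=\sum_ix_iF_i-D,\qquad E(x):=\sum_ix_iE_i.$$
The pairs form an *$(\alpha,\beta)$-certificate* for $x$ if
$$\|PY(x)\|\le\alpha\qquad\text{and}\qquad E(x)+Y(x)^\top Y(x)\preceq\beta I.$$
As in (1), a vector $z\in\{0,1\}^m$ is *feasible* if $\|z\|_0\le k$.

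**Theorem 3.1.** *Let $\epsilon\in(0,1]$. There is a deterministic algorithm with running time $2^{\mathrm{poly}(d,K,1/\epsilon)}\mathrm{poly}(n,m)$ that, whenever some feasible vector has a $(0,1)$-certificate, finds a feasible vector with an $(\epsilon,1+\kappa+\epsilon)$-certificate.*

The loss depends only on the size of the $B_i$ outside the range of $P$. Their size inside it affects only the running time.

**Proof outline.** For $\gamma\ge0$, define
$$\Psi_\gamma(x):=E(x)+Y(x)^\top Y(x)+\gamma\sum_ix_i(1-x_i)E_i.$$
The last term is a reserve for rounding the fractional entries of $x$. The first lemma finds a fractional solution that can afford this reserve and whose fractional entries carry little energy.

**Lemma 3.2.** *Let $\epsilon,\delta\in(0,1]$, and suppose that some feasible vector has a $(0,1)$-certificate. In deterministic time $2^{\mathrm{poly}(d,K,1/\epsilon,1/\delta)}\mathrm{poly}(n,m)$, one can find $x\in[0,1]^m$ and admissible pairs such that*
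$$\begin{gathered}\sum_ix_i\le k,\qquad \mathrm{tr}(E_i)\le\delta\ \text{ whenever }0<x_i<1,\\ \|PY(x)\|\le\epsilon,\qquad\Psi_\kappa(x)\preceq(1+\kappa+\epsilon)I.\end{gathered}\tag{6}$$

*Proof.* See Appendix A.1. □

The second lemma shows that the reserve suffices.

**Lemma 3.3.** *Let $\epsilon\in(0,1]$, $w=\lceil10d^2/\epsilon\rceil$, and $\delta=\epsilon^2/(12K^3dw^3)$. Given $x$ and admissible pairs that satisfy (6), one can find in deterministic polynomial time a feasible $z$ for which the same pairs form a $(2\epsilon,1+\kappa+12K\epsilon)$-certificate.*

*Proof.* See Appendix A.2. □

Theorem 3.1 follows by applying the two lemmas with $\epsilon/(12K)$ in place of $\epsilon$.

*Remark* 3.4. Independent rounding would control $Y^\top P^\perp Y$ only in expectation. It can also create an error of constant size in $PY$, where $M$ has no slack to absorb it. For these reasons, Lemma 3.3 rounds the entries jointly. □

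## 4. Approximation guarantee

We first state the guarantee for a given target $\tau$. It improves when the spectrum of $M$ has a gap above the target, and the choice $\mu=\tau$ is always allowed.

**Theorem 4.1.** *Let $\epsilon\in(0,1]$ and $0<\tau\le\mu$. Suppose that $M-\lambda_{\min}(M)I$ has no eigenvalue in $[\tau,\mu)$. There is a deterministic algorithm with running time $2^{\mathrm{poly}(d(\tau),W/\tau,1/\epsilon)}\mathrm{poly}(n,m)$ that returns a feasible $z$ such that, if $\Delta\ge\tau$,*
$$\mathrm{inc}(z)\ge\phi(\tau,\mu,W)-\epsilon\tau.$$

*Proof.* See Appendix A.3. □

Trying several targets removes both the need to know $\Delta$ and the dependence on $W/\tau$.

**Corollary 4.2.** *Let $\epsilon\in(0,1]$. A feasible $z$ with*
$$\mathrm{inc}(z)\ge\Big(\sqrt{\Delta+W/4}-\sqrt{W/4}\Big)^2-\epsilon\Delta$$
*can be found deterministically*

*(a) in time $2^{\mathrm{poly}(d/\epsilon)}\mathrm{poly}(n,m)$, given any $d\ge d(\Delta)$;*

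*(b) in time $2^{\mathrm{poly}(kR/(\epsilon W))}\mathrm{poly}(n,m)$, with no further input.*

*Proof.* See Appendix A.4. □

Since $R/W\le\max_i\mathrm{rank}(A_i)$, the algorithm in (b) is fixed-parameter tractable in $k$ when the ranks are bounded. Up to $\epsilon$, it recovers a quarter of the optimal increase at $\Delta=4W/9$, a fraction $(3-\sqrt5)/2$ at $\Delta=W$, and half at $\Delta=2W$. The fraction tends to one as $\Delta/W$ grows. Because $\lambda_{\min}(M)\ge0$, the same fractions of OPT are attained.

For algebraic connectivity, we have $W=2$, and the corollary applies to any list of candidate edges. If the edges come in batches that are matchings, then $R$ grows with the batch size, but $W$ and the guarantee do not change.

*Remark* 4.3. The parameters in Corollary 4.2 cannot be dropped. Let $M=0$ and let the $A_i$ be diagonal 0/1 matrices. Then $\Delta\ge W=1$ if $k$ of their supports cover $[n]$, and $\Delta=0$ otherwise. So a polynomial-time version would solve exact cover by 3-sets. A version running in time $f(k)\mathrm{poly}(n,m)$ for unbounded rank would solve the $W[2]$-hard set cover problem. □

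## 5. Hardness of approximation

The guarantee of Theorem 4.1 is optimal for all $\tau$, $\mu$, and $W$, already when a single eigenvalue has to be raised. This is the case $C=1$ of the next theorem.

**Theorem 5.1.** *Fix rational numbers $0<\tau\le\mu$, $W>0$, $C\ge1$, and $\epsilon>0$ with $\phi(C\tau,\mu,W)+\epsilon<\tau$. Consider instances of (1) with $k<n$, $M=\mu(I-e_1e_1^\top)$, and rank-one matrices $A_i$ of maximum norm $W$. It is $NP$-hard to distinguish between the following cases:*

*(i) $\Delta\ge\tau$;*

*(ii) $\mathrm{inc}(z)\le\phi(C\tau,\mu,W)+\epsilon$ for every $z\in\{0,1\}^m$ with $\|z\|_0\le Ck$.*

*Under ETH, the cases cannot be distinguished in time $f(k)\cdot\mathrm{poly}(\text{input size})$ for any computable $f$.*

*Proof.* See Appendix A.6. □

If $\mu=\tau$, then $k<n$ forces $\Delta\le\tau$. In case (i) we therefore have $\Delta=\tau$ and $d(\Delta)=1$. Hence both parts of Corollary 4.2 are tight at every rational ratio $\Delta/W$.

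Moreover, $\phi(C\tau,\tau,W)\le C\tau^2/W$, so a quadratic loss persists when the budget may be exceeded by any constant factor. Unless $P=NP$, the constant-factor theorem of Yalamanchili & Bhaskara (2026) therefore does not extend from graphs to general rank-one matrices.

**Proof outline.** Call a projection game *normalized* if it has edge weights $p_e>0$ that sum to one at every vertex. We turn such a game into vectors that either cancel or behave like the orthogonal vectors of Section 1.

**Lemma 5.2.** *Let $C\ge1$ and $0<\gamma\le1/C$. Given a normalized game on $k$ vertices, one can write down vectors $b_i$ with $\|b_i\|^2\le1+\gamma$, one for each vertex-label pair, with the following properties.*

*(a) If the game has value $1$, then some $k$ of the vectors sum to zero.*

*(b) If it has value at most $\gamma^{12}$, then for every set $S$ of at most $Ck$ indices there is a vector $y$ with*
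$$\|y\|^2\le(1+\gamma)Ck,\qquad\sum_{i\in S}(1-b_i^\top y)^2\le8\gamma^2Ck.$$

*Proof.* See Appendix A.5. □

For orthonormal vectors, $y=\sum_{i\in S}b_i$ would satisfy (b). The vector $y$ thus plays the role of the second coordinate in (3).

## 6. Discussion

When few eigenvalues of $M$ have to be raised, the best increase that an efficient algorithm can guarantee is $\phi(\Delta,W)$, up to an arbitrarily small fraction of $\Delta$. The two size parameters of Lamperski et al. (2025) play separate roles. The norm $W$ determines the approximation factor, while the trace $R$ enters only the running time, through the intrinsic dimension in (2).

Several questions remain. The polynomial in the exponent of our running time has high degree, so the algorithm is not practical. Our hard instances are not graph Laplacians, and the threshold for algebraic connectivity with prescribed candidate edges may be higher. Finally, the lower bound for the parameter $k$ uses ETH only through Theorem 2.3(b), and it would be preferable to assume only $W[1]\ne FPT$.

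## A. Omitted proofs

### A.1. Proof of Lemma 3.2

We equip pairs, and tuples of pairs, with the Frobenius inner product. Set
$$\eta:=\epsilon/(13K),\qquad\Lambda:=3d\sqrt{K/\delta}.$$

**Step 1: Heavy and light indices.** Let $S^*$ be the support of a feasible vector with a $(0,1)$-certificate $(F_i^*,E_i^*)$, and let $Y^*:=\sum_{i\in S^*}F_i^*-D$. Then $PY^*=0$ and $\|Y^*\|\le1$. Taking traces and using Lemma 2.1(b) with $\Pi=I$ gives
$$\sum_{i\in S^*}\mathrm{tr}(E_i^*)\le d,\qquad\sum_{i\in S^*}\|F_i^*\|_F^2\le Kd.\tag{7}$$

Call $i\in S^*$ *heavy* if $\mathrm{tr}(E^*_i)>\delta$, and *light* otherwise. Let $i_1,\ldots,i_h$ be the heavy indices, so that $h\le\min\{k,d/\delta\}$. The algorithm tries every such value of $h$, and we consider the correct one. By (7) and the Cauchy–Schwarz inequality,
$$\Big\|\sum_{i\text{ light}}F_i^*\Big\|_F\le\|Y^*\|_F+\|D\|_F+\sqrt{hKd}\le\Lambda.\tag{8}$$

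**Step 2: Coloring.** Let $Q$ be the least power of two with $Q\ge4(h+1)\Lambda^2/\eta^2$. Given a coloring $\chi:[m]\to[Q]$, call $i$ *free* if $\chi(i)>h$. Let $F^\circ$ be the sum of $F_i^*$ over the light indices that are not free. Call $\chi$ *good* if $\chi(i_j)=j$ for all $j\in[h]$ and $\|F^\circ\|_F\le\eta$.

For a uniformly random $\chi$, put $p:=h/Q$. Then (7) and (8) give
$$\mathbb E\|F^\circ\|_F^2\le p^2\Lambda^2+pKd\le2p\Lambda^2\le\eta^2/2.$$
The colors of the heavy indices are independent of $F^\circ$. Hence
$$\Xi:=\mathbf 1\{\chi(i_j)=j\text{ for all }j\in[h]\}\cdot\big(\eta^2-\|F^\circ\|_F^2\big)$$
has expectation at least $Q^{-h}\eta^2/2$.

Expanding the square writes $\Xi$ as a linear combination of indicators of events that each involve at most $h+2$ colors. The absolute values of the coefficients sum to at most $1+(\sum_{i\in S^*}\|F^*_i\|_F)^2\le1+kKd$. Apply Theorem 2.2 with $t=h+2$ and $\beta=Q^{-h}\eta^2/(4+4kKd)$. The average of $\Xi$ over the resulting list is positive, so the list contains a good coloring. The algorithm tries every coloring in the list.

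**Step 3: The search.** Fix a coloring. For $j\in[h]$, let $\Omega_j$ be the set of pairs $(F,E)$ with $E\preceq I$ that are admissible for some $B_i$ with $\chi(i)=j$.

Let $\Omega_0$ be the set of sums $\sum_{i\text{ free}}x_i(F_i,E_i)$ in which $x_i\in[0,1]$, $\sum_{i\text{ free}}x_i\le k-h$, and each $(F_i,E_i)$ is admissible for $B_i$ with $\mathrm{tr}(E_i)\le\delta$. In the variables $x_i$, $F_i'=x_iF_i$, and $E_i'=x_iE_i$, the conditions on the pairs read
$$\begin{pmatrix}x_iB_i&F_i'\\F_i'^\top&E_i'\end{pmatrix}\succeq0,\qquad\mathrm{tr}(E_i')\le\delta x_i.$$
Thus $\Omega_0$ is compact, convex, and semidefinite representable.

Let $\mathcal K$ be the set of tuples $(F^j,E^j)_{j=0}^h$ such that, with $Y=\sum_{j=0}^hF^j-D$,
$$(F^0,E^0)\in\Omega_0,\qquad\|PY\|\le\eta,\qquad\sum_{j=0}^hE^j+Y^\top Y\preceq(1+3\eta)I.$$
This set is closed, convex, and semidefinite representable. If it is empty, we discard the coloring. Otherwise, put
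$$\zeta:=\eta/(h+1),\qquad q:=(2h+3)d^2,\qquad s:=\zeta/\sqrt q.$$

We explore a tree down to depth $\lfloor2\Lambda^2/s^2\rfloor$. Each node holds a tuple $\hat\omega=(\hat F^j,\hat E^j)_{j=0}^h$, and the root holds zero. A node is processed as follows.

1. Replace $\hat\omega$ by its nearest point in $\mathcal K$, and set $\hat Y:=\sum_{j=0}^h\hat F^j-D$.

2. For $j=1,\ldots,h$ in turn, let $\Pi_j$ be the orthogonal projector onto the span of the columns of $P,\hat Y,\hat F^1,\ldots,\hat F^h,F^1,\ldots,F^{j-1}$. Look for $(F^j,E^j)\in\Omega_j$ with
$$\|\Pi_j(F^j-\hat F^j)\|_F^2+\|E^j-\hat E^j\|_F^2\le\zeta^2.\tag{9}$$
This takes one semidefinite program for each index of color $j$.

3. If all $h$ pairs are found, the node *succeeds* and the algorithm stops.

4. Otherwise, let $j$ be the first failure. The space $V$ of pairs $(F,E)$ with $\Pi_jF=F$ has dimension at most $q$. For each element $b$ of an orthonormal basis of $V$, create two children by adding $\pm sb$ to the $j$-th pair of $\hat\omega$.

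The quantities $h,Q,q,\Lambda$, and $1/s$ are polynomially bounded in $d,K,1/\epsilon,1/\delta$, and each node has at most $2q$ children. This gives the stated running time.

**Step 4: A successful node yields (6).** For the free indices, take $x_i$ and $(F_i,E_i)$ from a representation of $(\hat F^0,\hat E^0)\in\Omega_0$. For each $j\in[h]$, give the index that supplied $(F^j,E^j)$ that pair and the value $x_i=1$. These indices are distinct and not free, because of their colors. All other indices receive $x_i=0$ and the zero pair. The first line of (6) is then immediate.

Let $N_j:=(I-\Pi_j)F^j$. The range of $\Pi_j$ contains the columns of $P$, of $\hat Y$, and of $N_l$ for $l<j$. Therefore
$$PN_j=0,\qquad\hat Y^\top N_j=0,\qquad N_l^\top N_j=0\quad(l\ne j).$$
Also, $N_j^\top N_j\preceq(F^j)^\top P^\perp F^j\preceq\kappa E^j$ by Lemma 2.1(b). So $\bar Y:=\hat Y+\sum_jN_j$ satisfies
$$P\bar Y=P\hat Y,\qquad\bar Y^\top\bar Y\preceq\hat Y^\top\hat Y+\kappa\sum_{j=1}^hE^j.$$

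Since $\Pi_j\hat F^j=\hat F^j$, we have $F^j-\hat F^j-N_j=\Pi_j(F^j-\hat F^j)$. Hence (9) gives
$$\|Y(x)-\bar Y\|\le\eta,\qquad E(x)=\hat E^0+\sum_{j=1}^hE^j\preceq\sum_{j=0}^h\hat E^j+\eta I.$$
In particular, $\|PY(x)\|\le2\eta\le\epsilon$.

Only free indices are fractional, so $\sum_ix_i(1-x_i)E_i\preceq\hat E^0$. It follows that
$$\begin{aligned}E(x)+\bar Y^\top\bar Y+\kappa\sum_ix_i(1-x_i)E_i&\preceq(1+\kappa)E(x)+\hat Y^\top\hat Y\\&\preceq(1+\kappa)(1+4\eta)I,\end{aligned}$$
where the last step uses $\hat\omega\in\mathcal K$. The scalar on the right is at most $1+\kappa+8K\eta\le4K$, so $\|\bar Y\|\le2K$. By (4), replacing $\bar Y$ with $Y(x)$ adds at most $5K\eta I$. Thus $\Psi_\kappa(x)\preceq(1+\kappa+13K\eta)I$, which completes (6).

**Step 5: For a good coloring, some node succeeds.** Define a tuple $\omega_*$ as follows. For $j\in[h]$, its $j$-th pair is $(F^*_{i_j},E^*_{i_j})$. Its $0$-th pair is the sum of $(F_i^*,E_i^*)$ over the free light indices.

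The $j$-th pair of $\omega_*$ lies in $\Omega_j$ for every $j\ge0$. The flows sum to $D+Y^*-F^\circ$, and the energies sum to at most $\sum_{i\in S^*}E_i^*$. Hence (4) shows that $\omega_*\in\mathcal K$. By (7) and (8),
$$\|\omega_*\|_F^2\le Kd+(\Lambda+1)^2+d^2\le2\Lambda^2.$$

Projection onto $\mathcal K$ does not increase $\|\hat\omega-\omega_*\|_F$. Suppose that a node fails at $j$. Then the $j$-th pair of $\omega_*$ violates (9), so the $j$-th pair of $\omega_*-\hat\omega$ has a projection onto $V$ of norm greater than $\zeta$. Its inner product with some signed basis element is therefore at least $s$. In the corresponding child, the squared distance to $\omega_*$ is smaller by at least $2s^2-s^2=s^2$.

If every explored node failed, following these children would produce a negative squared distance at depth $\lfloor2\Lambda^2/s^2\rfloor+1$. Hence some node succeeds. □

### A.2. Proof of Lemma 3.3

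Put $\gamma:=(1+\epsilon)\kappa\le2K$ and $\Psi:=\Psi_\gamma$. By (6), $\Psi_\kappa(x)\preceq3KI$. Consequently,
$$\Psi(x)\preceq(1+\epsilon)\Psi_\kappa(x)\preceq(1+\kappa+4K\epsilon)I,\qquad\sum_ix_i\,\mathrm{tr}(E_i)\le3Kd.\tag{10}$$
Start from $y=x$, and repeat the following step while $y$ has at least $w$ fractional entries.

**One step.** Choose $w$ fractional entries of $y$. For $u\in\mathbb R^m$ supported on them, write $F(u):=\sum_iu_iF_i$. Let $U$ be the space of such $u$ that satisfy
$$\begin{gathered}\sum_iu_i=0,\qquad PF(u)=0,\qquad Y(y)^\top F(u)=0,\\ \sum_iu_iE_i=0,\qquad\sum_iu_i(1-2y_i)E_i=0.\end{gathered}$$
These are at most $5d^2$ linear equations, so $\dim U\ge w-5d^2\ge w/(1+\epsilon)$. For $u\in U$, the linear terms of $\Psi(y+u)$ vanish, and
$$\Psi(y+u)-\Psi(y)=\Gamma(u):=F(u)^\top P^\perp F(u)-\gamma\sum_iu_i^2E_i.$$

Let $G:=(\Psi(y)-\Psi(x))_+$. We claim that $\mathrm{tr}(G\,\Gamma(u))\le0$ for some nonzero $u\in U$.

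Put $g_i:=\kappa\,\mathrm{tr}(GE_i)$, and consider the PSD quadratic form $f(u):=\mathrm{tr}(GF(u)^\top P^\perp F(u))$ on the $w$ chosen coordinates. By Lemma 2.1(b), $f(e_i)\le g_i$. So, for any $t>0$, the trace of $f$ with respect to the Euclidean structure $\sum_i(g_i+t)u_i^2$ is at most $w$. The restriction of $f$ to $U$ also has trace at most $w$, and hence has an eigenvalue of at most $w/\dim U\le1+\epsilon$. That is, some $u\in U$ with $\|u\|=1$ satisfies
$$f(u)\le(1+\epsilon)\sum_i(g_i+t)u_i^2.$$
Letting $t\to0$ and using compactness proves the claim.

Such a $u$ is found by minimizing the quadratic form $\mathrm{tr}(G\,\Gamma(u))$ over the unit sphere of $U$, which is an eigenvector computation. Scale $u$ so that $y+u\in[0,1]^m$ has at least one more integral entry than $y$, and replace $y$ by $y+u$. There are at most $m$ steps, and none changes $\sum_iy_i$ or $PY(y)$.

**Accumulated error.** For one step, let $\sigma:=\sum_iu_i^2\,\mathrm{tr}(E_i)$. Since $|u_i|\le1$, we have $\sigma\le w\delta$. The step lowers the nonnegative quantity $\sum_iy_i(1-y_i)\mathrm{tr}(E_i)$ by exactly $\sigma$. By (10), the values of $\sigma$ over all steps therefore sum to at most $3Kd$. Also, by the Cauchy–Schwarz inequality and Lemma 2.1(b),
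$$\|\Gamma(u)\|_F\le\|F(u)\|_F^2+\gamma\sigma\le wK\sigma+2K\sigma\le2wK\sigma.$$

For symmetric $X$, the number $\|X_+\|_F$ is the distance from $X$ to the negative semidefinite cone. Because $\Psi(y)-\Psi(x)-G\preceq0$, the next value $G'$ of $G$ satisfies
$$\|G'\|_F^2\le\|G+\Gamma(u)\|_F^2\le\|G\|_F^2+4w^2K^2\sigma^2,$$
where the second inequality uses $\mathrm{tr}(G\,\Gamma(u))\le0$. Initially $G=0$, so at termination
$$\|G\|_F^2\le4w^2K^2\cdot w\delta\cdot3Kd=\epsilon^2.$$
Together with (10), this gives $\Psi(y)\preceq(1+\kappa+5K\epsilon)I$. In particular, $\|Y(y)\|\le\sqrt{7K}\le3K$.

**The remaining entries.** Fewer than $w$ entries of $y$ are still fractional. Round them down to obtain a feasible $z$. Then $E(z)\preceq E(y)$ and $\|Y(z)-Y(y)\|\le w\sqrt{K\delta}\le\epsilon$. Thus $\|PY(z)\|\le2\epsilon$, and (4) gives
$$E(z)+Y(z)^\top Y(z)\preceq\Psi(y)+7K\epsilon I\preceq(1+\kappa+12K\epsilon)I.\qquad\square$$

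### A.3. Proof of Theorem 4.1

Subtract $\lambda_{\min}(M)I$ from $M$, and divide all matrices by $\tau$. By homogeneity, we may then assume that $\lambda_{\min}(M)=0$ and $\tau=1\le\mu$. Put $\rho:=\phi(1,\mu,W)$. By (5),
$$\kappa:=\frac{W}{\mu-\rho}=\frac{1-\rho}{\rho}.$$
Moreover, $W\ge\kappa(1-\rho)=\kappa^2/(1+\kappa)\ge\kappa-1$, so $\kappa\le K:=W+1$.

Let $u_1,\ldots,u_n$ be orthonormal eigenvectors of $M$ with eigenvalues $\lambda_1\le\cdots\le\lambda_n$, and let $d:=d(1)$. Thus $\lambda_j<1$ for $j\le d$, and $\lambda_j\ge\mu$ for $j>d$. Let $P$ project onto the span of $u_1,\ldots,u_d$, and let $D$ have columns $\sqrt{1-\lambda_j}\,u_j$ for $j\le d$. Define
$$N:=\sum_{j>d}(\lambda_j-1)u_ju_j^\top,\qquad T:=P+\sum_{j>d}(\lambda_j-\rho)^{-1/2}u_ju_j^\top,\qquad B_i:=TA_iT.$$
Then $\|D\|\le1$ and $M-I=N-DD^\top$. Since $B_i\preceq WT^2$, we also have $B_i\preceq KI$ and $P^\perp B_iP^\perp\preceq\kappa I$. We run the algorithm of Theorem 3.1 with accuracy $\epsilon/3$, and return $z=0$ if it finds nothing.

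**An optimal solution has a certificate.** Suppose that $\Delta\ge1$. Let $z^*$ be optimal, and put $Z^*:=\sum_iz_i^*A_i$. Then $Z^*+N\succeq DD^\top$, so there is a matrix $J$ with $(Z^*+N)J=D$. The PSD matrix $X:=J^\top(Z^*+N)J=J^\top D$ satisfies $X^2=J^\top DD^\top J\preceq X$. Hence $X\preceq I$.

The pairs $F_i:=TA_iJ$ and $E_i:=J^\top A_iJ$ are admissible for $B_i$, because the block matrix equals $[T\ \ J]^\top A_i[T\ \ J]$. Since $TD=D$,
$$Y(z^*)=TZ^*J-D=-TNJ.$$
Thus $PY(z^*)=0$. Also, $NT^2N\preceq N$, because $0\le\lambda_j-1\le\lambda_j-\rho$ for $j>d$. Therefore $E(z^*)+Y(z^*)^\top Y(z^*)\preceq X\preceq I$, and the pairs form a $(0,1)$-certificate.

**A certificate bounds the minimum eigenvalue.** The algorithm consequently returns a feasible $z$ with an $(\epsilon/3,\,1/\rho+\epsilon/3)$-certificate. Write $Y=Y(z)$ and $E=E(z)$ for this certificate, and let $Z=\sum_iz_iA_i$. The pair $(D+Y,E)$ is admissible for $TZT$.

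Let $v$ be a unit vector. Write $v=T(u+g)$ with $u=Pv$ and $Pg=0$. Then $\|u\|\le1$, and
$$v^\top(M-\rho I)v=(1-\rho)\|u\|^2-\|D^\top u\|^2+\|g\|^2.$$
Apply Lemma 2.1(a) with $c:=\rho D^\top u$, noting that $\|c\|\le1$. This gives
$$\begin{aligned}v^\top Zv&\ge2(u+g)^\top(D+Y)c-c^\top Ec\\&\ge2\rho\|D^\top u\|^2-2\epsilon/3+2g^\top Yc-c^\top Ec.\end{aligned}$$
We have $\|g\|^2+2g^\top Yc\ge-\|Yc\|^2$ and $c^\top(E+Y^\top Y)c\le\rho\|D^\top u\|^2+\epsilon/3$. Adding the two displays therefore yields
$$v^\top(M+Z-\rho I)v\ge(1-\rho)\big(\|u\|^2-\|D^\top u\|^2\big)-\epsilon\ge-\epsilon.$$
Hence $\mathrm{inc}(z)\ge\rho-\epsilon$. □

### A.4. Proof of Corollary 4.2

Let $\xi:=\epsilon/3$, and in case (b) set $d:=kR/(\xi^2W)$. Consider the targets $\tau=j\xi^2W$ for integers $1\le j\le k/\xi^2$. For each target with $d(\tau)\le d$, apply Theorem 4.1 with $\mu=\tau$ and accuracy $\xi$. Return the best vector among the results and $z=0$. Since $W/\tau\le\xi^{-2}$, the running time is as stated.

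If $\Delta\le\epsilon W$, then $\phi(\Delta,W)\le\Delta^2/W\le\epsilon\Delta$, and $z=0$ suffices.

Otherwise, $\epsilon W<\Delta\le kW$. Some target then satisfies $\Delta-2\xi^2W\le\tau\le\Delta-\xi^2W$, and hence $\tau\ge(1-\xi)\Delta$. This target has $d(\tau)\le d$, by monotonicity in case (a) and by (2) in case (b). Because $\phi(\cdot,W)$ is 1-Lipschitz, the resulting increase is at least
$$\phi(\tau,W)-\xi\tau\ge\phi(\Delta,W)-2\xi\Delta.\qquad\square$$

### A.5. Proof of Lemma 5.2

Take orthonormal vectors $\mathbf f_j$, one for each vertex $j$, and $\mathbf f_{e,\alpha}$, one for each edge $e$ and each label $\alpha$ of its right endpoint. Let $s_j=1$ for left vertices and $s_j=-1$ for right vertices. For a vertex-label pair $i=(j,\sigma)$, define
$$b_i:=\sqrt\gamma\Big(\mathbf f_j-\frac1k\sum_l\mathbf f_l\Big)+s_j\sum_{e\ni j}\sqrt{p_e}\;\mathbf f_{e,\pi_{e,j}(\sigma)}.$$
Then $\|b_i\|^2\le1+\gamma$. If a labeling satisfies every edge, its $k$ vectors sum to zero. This proves (a).

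For (b), put $\ell:=\gamma^{-2}\ge C^2$, and let $n_j$ be the number of elements of $S$ at vertex $j$. Call $j$ *small* if $n_j\le\ell$, and *large* otherwise. Call an edge *contested* if it is satisfied by some two elements of $S$, one at each endpoint.

**Contested edges have little weight.** At most $Ck/\ell^2$ vertices have $n_j>\ell^2$, so the edges that touch them have total weight at most $Ck/\ell^2$.

Now label each vertex independently with a uniformly random one of its labels in $S$, or arbitrarily if it has none. Every other contested edge is satisfied with probability at least $\ell^{-4}$. The total edge weight is $k/2$ and the value of the game is at most $\ell^{-6}$, so these edges have weight at most $k/(2\ell^2)$.

Let $\theta_j\in[0,1]$ be the weight of the contested edges at $j$. The two bounds give
$$\sum_j\theta_j\le3Ck/\ell^2.\tag{11}$$

**The vector $y$.** Give $y$ the coordinate $\gamma^{-1/2}$ at $\mathbf f_j$ for each large $j$. For each $(j,\sigma)\in S$ with $j$ small, and each uncontested edge $e\ni j$, give it the coordinate $s_j\sqrt{p_e}$ at $\mathbf f_{e,\pi_{e,j}(\sigma)}$. These assignments are consistent, because the two endpoints of an uncontested edge use different coordinates. All other coordinates of $y$ are zero.

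There are at most $Ck/\ell$ large vertices, so
$$\|y\|^2\le Ck/(\ell\gamma)+|S|\le(1+\gamma)Ck.$$

Let $\nu\le C/\ell$ be the fraction of vertices that are large, and let $i=(j,\sigma)\in S$. If $j$ is large, the vertex coordinates contribute $1-\nu$ to $b_i^\top y$, and the edge coordinates contribute $0$. If $j$ is small, the two contributions are $-\nu$ and $1-\theta_j$. Hence, by (11) and $\ell\ge C^2$,
$$\sum_{i\in S}(1-b_i^\top y)^2\le2Ck\nu^2+2\ell\sum_j\theta_j\le\frac{2Ck}{\ell}+\frac{6Ck}{\ell}=8\gamma^2Ck.\qquad\square$$

### A.6. Proof of Theorem 5.1

Put $\tau':=C\tau$, and fix a rational $\gamma$ with $0<\gamma\le\min\{1/4,\,1/C,\,\epsilon/(20\tau')\}$.

**Step 1: A normalized game.** Start from a 2-CSP as in Theorem 2.3. We may assume that every constraint has a satisfying assignment and that every variable occurs in a constraint. Form the projection game whose left vertices are the constraints, labeled by their satisfying assignments, and whose right vertices are the variables. Join each constraint to its two variables. This game has value $1$ in the satisfiable case and at most $1-\epsilon_0/2$ in the other. By Theorem 2.4, a constant number of parallel repetitions lowers the second value to at most $\gamma^{12}$.

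Next, replace each vertex $j$ by $\deg(j)$ copies. Replace each edge $\{j,l\}$ by all edges between the copies of $j$ and the copies of $l$, each of weight $1/(\deg(j)\deg(l))$. The resulting game is normalized. Its value is unchanged: a labeling extends to the copies, and a labeling of the copies gives one of the same expected value when each vertex follows a random copy.

Finally, take a constant number of disjoint copies of the game, so that the number $k$ of vertices is at least $\tau/(\gamma W)$. The construction takes polynomial time, and $k$ depends only on the number of constraints of the 2-CSP. So it suffices to map games of value $1$ to case (i), and games of value at most $\gamma^{12}$ to case (ii), with budget $k$.

**Step 2: The instance.** Take the vectors $b_i$ of Lemma 5.2, and set
$$a:=\sqrt{\tau/k},\qquad\theta:=\sqrt{(1-2\gamma)W},\qquad v_i:=(a,\theta b_i).$$
Let $A_i:=v_iv_i^\top$ and $M:=0\oplus\mu I$. Then $n>k$, and
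$$\|v_i\|^2\le\gamma W+(1-2\gamma)(1+\gamma)W=(1-2\gamma^2)W.$$

Suppose that the game has value $1$. Choose $k$ indices whose vectors $b_i$ sum to zero. The sum of their matrices $A_i$ is block diagonal, with first block $ka^2=\tau$. Since $\mu\ge\tau$, case (i) holds.

**Step 3: Games of small value.** Suppose that the value is at most $\gamma^{12}$. Let $|S|\le Ck$, and take $y$ from Lemma 5.2(b). Put
$$\rho:=\phi(\tau',\mu,W),\qquad t:=1-\rho/\tau'\in(0,1),\qquad v:=\big(1,\,-(ta/\theta)y\big).$$
Then $v^\top v_i=a\big(\rho/\tau'+t(1-b_i^\top y)\big)$. By the triangle inequality in $\mathbb R^S$,
$$\sum_{i\in S}(v^\top v_i)^2\le\tau'(\rho/\tau'+3\gamma)^2\le\rho^2/\tau'+\tfrac{33}{4}\gamma\tau'.$$

By (5), we have $(\mu-\rho)/W=\rho/(t\tau')$. Also, $\rho t\le\tau'/4$ and $(1+\gamma)/(1-2\gamma)\le1+6\gamma$. Therefore
$$\begin{aligned}v^\top(M-\rho I)v&=-\rho+(\mu-\rho)\frac{t^2a^2\|y\|^2}{\theta^2}\\&\le-\rho+\rho t\,\frac{1+\gamma}{1-2\gamma}\\&\le-\rho^2/\tau'+\tfrac32\gamma\tau'.\end{aligned}$$
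Adding the two bounds and using $\|v\|\ge1$, we obtain
$$\lambda_{\min}\Big(M+\sum_{i\in S}A_i\Big)\le\rho+10\gamma\tau'\le\rho+\epsilon/2.$$

**Step 4: Rational data.** Replace $a$ by a slightly larger rational number, and replace each of $\theta\sqrt\gamma$ and $\theta\sqrt{p_e}$ by a nearby rational number. The cancellation in Step 2 remains exact, so case (i) is preserved. Inverse-polynomial accuracy keeps every $\|v_i\|^2$ below $W$ and changes every objective value by at most $\epsilon/2$, so Step 3 gives case (ii).

To make the maximum norm exactly $W$, add a new coordinate on which $M$ equals $\mu$, together with one augmentation matrix that equals $W$ on that coordinate and zero elsewhere. This affects neither case. □
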